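# Generalization of Fair Scoring Functions: A Short Proof for ROC-based Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring functions used to make decisions about people are often required to treat sensitive groups alike over a range of thresholds. Vogel, Bellet and Clémençon expressed this requirement through pointwise ROC constraints and proved a generalization bound for bipartite ranking under them. Their proof combines $U$-processes, quantile processes and concentration of random sample sizes with the Vapnik–Chervonenkis (VC) inequality. We show that the VC inequality suffices: the rest of the argument consists of three deterministic inequalities, each proved in a few lines. Under the same assumptions, we recover the bound with no larger coefficients and with no remainder term. The bound for AUC-based constraints follows from the same argument.

## 1 INTRODUCTION

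In lending, medicine and criminal justice, decisions are often made by comparing a learned score with a threshold. A fairness requirement on the score can only be imposed on training data, so one needs a guarantee that it carries over to the population.

For classifiers, such guarantees come from the uniform convergence of frequencies to probabilities. *Bipartite ranking* seems to need more. The empirical AUC averages over dependent pairs, the empirical ROC curve is evaluated at a random quantile, and both are normalized by random group sizes.

**Example 1 (Medical screening).** A hospital learns a risk score and considers the threshold that flags 5% of the healthy patients of one group. It wants about 5% of the healthy patients of a second group to be flagged too. The score, the threshold and the number of healthy patients in each group all depend on the same sample.

Vogel, Bellet and Clémençon (2021), henceforth VBC, introduced ROC-based fairness constraints for such situations. Their main result, Theorem 3 of their paper, is a generalization bound for learning under these constraints. Its proof uses a separate probabilistic tool for each of the three difficulties above.

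**Contributions.** We give a simpler proof of this theorem at full strength (Theorem B). For *every* sample, we bound the error of the empirical objective by a multiple of one number, the largest gap between frequency and probability over a VC class of events. Probability is then needed only once, to bound that number. No result of VBC is used, and the only result we quote is the textbook VC inequality, which their proof also needs. The argument also gives their Theorem 2, on AUC-based constraints (Theorem A). For completeness, we add a short proof of their Theorem 1, an independent algebraic statement (Theorem C).

**Outline.** Section 2 sets up the problem and reviews earlier work. Section 3 states the deterministic inequalities and Section 4 the learning guarantees. Section 5 compares the two proofs. The supplementary material contains all proofs; that of the main theorem consists of Sections A, B.1 and B.3.

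## 2 BACKGROUND & RELATED WORK

We write $\|\cdot\|$ for the sup norm on $\mathbb R$. A cumulative distribution function (c.d.f.) $F$ has left limits $F(t-)$ and pseudo-inverse $F^{-1}(u)=\inf\{t\in\mathbb R:F(t)\ge u\}\in[-\infty,+\infty]$. Both $F$ and its left limit are set to $0$ at $-\infty$ and to $1$ at $+\infty$. As usual, suprema over classes of sets are assumed measurable.

### 2.1 Probabilistic Framework

Let $P$ be the law of $(X,Y,Z)$, with features $X\in\mathcal X$, label $Y\in\{-1,+1\}$ and group $Z\in\{0,1\}$. Let $P_n$ be the empirical measure of $n$ independent copies. We call *strata* the four events $\{Y=y,Z=z\}$ and the two events $\{Y=y\}$.

Let $\mathcal S$ be a class of measurable scoring functions $s:\mathcal X\to\mathbb R$. The c.d.f.'s of $s(X)$ given $Y=-1$ and given $Y=+1$ are $H_s$ and $G_s$. Conditioning also on $Z=z$ gives $H_s^{(z)}$ and $G_s^{(z)}$. A hat means that these six c.d.f.'s are computed under $P_n$. If a stratum contains no observation, its empirical c.d.f. may be any c.d.f.

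The following assumptions are those of VBC's Theorem 3.

**Assumption 1.** The sets $\{x:s(x)>t\}$, for $s\in\mathcal S$ and $t\in\mathbb R$, form a class of finite VC dimension $V$. There is $\epsilon>0$ such that $P\{Y=y,Z=z\}\ge\epsilon$ for all $y,z$.

It follows that $V\ge1$, $\epsilon\le1/4$ and $P\{Y=y\}\ge2\epsilon$.

**Assumption 2.** All scores lie in an interval $(0,T)$. On this interval, every member of $\mathcal K=\{H_s^{(z)},G_s^{(z)}:s\in\mathcal S,\ z\in\{0,1\}\}$ has a continuous derivative with values in $[b,B]$, where $b>0$.

### 2.2 Bipartite Ranking under ROC-based Constraints

For c.d.f.'s $h,g$ and independent variables $S\sim h$, $S'\sim g$, define
$$\mathrm{ROC}_{h,g}(\alpha)=1-g\big(h^{-1}(1-\alpha)\big),\qquad \mathrm{AUC}_{h,g}=\mathbb P\{S'>S\}+\tfrac12\mathbb P\{S'=S\}.$$
In particular, $\widehat{\mathrm{AUC}}_{H_s,G_s}=\mathrm{AUC}_{\widehat H_s,\widehat G_s}$ is the usual average over positive–negative pairs.

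For $F\in\{H,G\}$, the disparity between groups at level $\alpha\in[0,1]$ is
$$\Delta_{F,\alpha}(s)=\mathrm{ROC}_{F_s^{(0)},F_s^{(1)}}(\alpha)-\alpha .$$
Given levels $\alpha_F^{(k)}\in[0,1]$ and weights $\lambda_F^{(k)}\ge0$, collectively denoted by $\Lambda$, the objective of VBC is
$$L_\Lambda(s)=\mathrm{AUC}_{H_s,G_s}-\sum_{F\in\{H,G\}}\sum_{k=1}^{m_F}\lambda_F^{(k)}\big|\Delta_{F,\alpha_F^{(k)}}(s)\big|.$$
Let $s_\Lambda^*$ and $\widehat s_\Lambda$ maximize $L_\Lambda$ and $\widehat L_\Lambda$ over $\mathcal S$, and put
$$C_{\Lambda,\mathcal K}=(1+B/b)\sum_{F,k}\lambda_F^{(k)}.$$

### 2.3 Related Work

**Guarantees for ranking.** Uniform bounds for the AUC were obtained by Agarwal et al. (2005) and, through $U$-processes, by Clémençon et al. (2008). VBC combine the latter with the ROC decomposition of Hsieh and Turnbull (1996) and an identity for uniform quantile processes from Shorack and Wellner (1986). Later work studies optimization under AUC and ROC fairness constraints (Yao et al., 2023; Yang et al., 2025). We know of no other proof of VBC's bound.

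**Arguments through c.d.f.'s.** Our ingredients have classical antecedents. Bounding the error of the empirical AUC by two Kolmogorov distances goes back to Birnbaum (1956) and Birnbaum and McCarty (1958). Leqi et al. (2022) obtain learning bounds for general risk functionals by estimating c.d.f.'s uniformly over a hypothesis class, and we follow the same scheme. Uniform convergence of score distributions is also used by Bianco et al. (2024) for the consistency of ROC estimates, and by Kumagai et al. (2026) for the partial AUC.

**Conditional frequencies.** It is known that the VC inequality controls conditional frequencies. Balsubramani et al. (2019) note this and prove a sharper bound. We use an elementary version whose constant is small enough to recover the coefficients of VBC.

## 3 FROM FREQUENCIES TO AUC AND ROC CURVES

The statements of this section are deterministic. We pass first from frequencies to conditional c.d.f.'s, and then from c.d.f.'s to ranking criteria.

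### 3.1 Conditional Distributions

Define
$$D=\sup\big|(P_n-P)(A\cap E)\big|,$$
where $E$ ranges over the six strata and $A$ over the events $\{s(X)\le t\}$ and $\{s(X)>t\}$, with $s\in\mathcal S$ and $t\in\mathbb R$.

**Proposition 1.** *Let $s\in\mathcal S$, and let $F$ be the c.d.f. of $s(X)$ given a stratum $E$. Then $\|\widehat F-F\|\le D/P(E)$.*

The denominator is the true probability of the stratum, so the random group sizes never need to be controlled. Under Assumption 1, we get for all $s\in\mathcal S$, $F\in\{H,G\}$ and $z\in\{0,1\}$:
$$\|\widehat F_s^{(z)}-F_s^{(z)}\|\le\frac D\epsilon,\qquad \|\widehat F_s-F_s\|\le\frac D{2\epsilon}.\tag{1}$$

### 3.2 Stability of the Ranking Criteria

**Proposition 2.** *Any four c.d.f.'s $h,g,\widehat h,\widehat g$ satisfy*
$$\big|\mathrm{AUC}_{\widehat h,\widehat g}-\mathrm{AUC}_{h,g}\big|\le\|\widehat h-h\|+\|\widehat g-g\|.\tag{2}$$
*If $h$ is continuous and $|g(t)-g(t')|\le\kappa|h(t)-h(t')|$ for all $t,t'$, then for every $\alpha\in[0,1]$,*
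$$\big|\mathrm{ROC}_{\widehat h,\widehat g}(\alpha)-\mathrm{ROC}_{h,g}(\alpha)\big|\le\kappa\|\widehat h-h\|+\|\widehat g-g\|.\tag{3}$$

Nothing is assumed about $\widehat h$ and $\widehat g$. Ties and dependence between pairs therefore need no separate treatment.

## 4 GUARANTEES UNDER AUC AND ROC FAIRNESS CONSTRAINTS

As in VBC, $C$ denotes a universal constant. Here it is the constant of the VC inequality, recalled in Section B.1. For $n\ge1$ and $\delta\in(0,1)$, set
$$r_n=C\sqrt{\frac Vn}+\sqrt{\frac{\log(12/\delta)}{2n}}.$$
Both guarantees below hold on the single event $\{D\le r_n\}$.

### 4.1 AUC-based Constraints

Consider a fairness measure $\Phi(s)=w_0+\sum_{j=1}^Jw_j\,\mathrm{AUC}_{h_{j,s},g_{j,s}}$. The real weights are fixed, and each of $h_{j,s},g_{j,s}$ is the c.d.f. of $s(X)$ given a fixed stratum. This form covers all the AUC-based constraints in VBC's family. Put $W=\sum_{j\ge1}|w_j|$ and, for $\lambda\ge0$,
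$$L_\lambda(s)=\mathrm{AUC}_{H_s,G_s}-\lambda|\Phi(s)|.$$
Let $s_\lambda^*$ and $\widehat s_\lambda$ maximize $L_\lambda$ and $\widehat L_\lambda$ over $\mathcal S$.

**Theorem A.** *Under Assumption 1, with probability at least $1-\delta$,*
$$L_\lambda(s_\lambda^*)-L_\lambda(\widehat s_\lambda)\le 2(1+2\lambda W)\,r_n/\epsilon .$$

Theorem 2 of VBC treats $\Phi(s)=\mathrm{AUC}_{H_s^{(0)},G_s^{(0)}}-\mathrm{AUC}_{H_s^{(1)},G_s^{(1)}}$, for which $W=2$. It bounds $\epsilon^2$ times the left-hand side by
$$C\big(4\lambda+\tfrac12\big)\sqrt{\frac Vn}+\big(4\lambda+(4\lambda+2)\epsilon\big)\sqrt{\frac{\log(13/\delta)}{n-1}}+O(n^{-1}).$$
Theorem A gives $(2\epsilon+8\lambda\epsilon)r_n$, which implies this because $\epsilon\le1/4$.

### 4.2 ROC-based Constraints

We now state the main result.

**Theorem B.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $\Lambda$,*
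$$L_\Lambda(s_\Lambda^*)-L_\Lambda(\widehat s_\Lambda)\le 2(1+C_{\Lambda,\mathcal K})\,r_n/\epsilon.\tag{4}$$
*In particular, for $n>1$,*
$$\epsilon^2\big[L_\Lambda(s_\Lambda^*)-L_\Lambda(\widehat s_\Lambda)\big]\le C\big(\tfrac12+2\epsilon C_{\Lambda,\mathcal K}\big)\sqrt{\frac Vn}+2\epsilon\big(1+3C_{\Lambda,\mathcal K}\big)\sqrt{\frac{\log(19/\delta)}{n-1}}.\tag{5}$$

Inequality (5) is Theorem 3 of VBC without its additive $O(n^{-1})$ term. Since the event does not depend on $\Lambda$, the levels and weights may be chosen after seeing the data.

## 5 DISCUSSION

The table shows what replaces each step of the original proof.

| Step | Proof of VBC | Present proof |
|---|---|---|
| Random group sizes | Hoeffding bounds for the counts; expansion of $n_+n_-/n^2$, where $n_\pm$ are the class sizes | One identity |
| AUC term | Maximal inequality for $U$-processes | Fubini's theorem |
| ROC terms | Probability integral transform; inverses of compositions; inverse function theorem; identity for uniform quantile processes | Definition of a quantile |
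| Frequencies of threshold sets | VC inequality | VC inequality |

The proof also shows what Assumption 2 is for. It serves only to verify the hypothesis of (3) with $\kappa=B/b$. Theorem B thus holds, with $\kappa$ in place of $B/b$, whenever all the pairs $(F_s^{(0)},F_s^{(1)})$ satisfy that hypothesis. This allows unbounded scores and densities that vanish.

We have not tried to optimize the factor $1/\epsilon$. Since Proposition 2 is deterministic, any sharper bound on conditional frequencies can be used in place of (1).

# SUPPLEMENTARY MATERIAL

## A Proofs of the Deterministic Inequalities

### A.1 Proof of Proposition 1

Fix $t$, and put $A=\{s(X)\le t\}$, $q=F(t)$ and $\widehat q=\widehat F(t)\in[0,1]$. Then
$$P(E)\,(\widehat q-q)=(1-\widehat q)\,(P_n-P)(A\cap E)-\widehat q\,(P_n-P)(A^c\cap E).$$
Indeed, $P_n(A\cap E)=\widehat q\,P_n(E)$ and $P_n(A^c\cap E)=(1-\widehat q)P_n(E)$, even if $P_n(E)=0$, so the terms in $P_n$ cancel. The terms in $P$ add up to $P(E)[\widehat q(1-q)-(1-\widehat q)q]=P(E)(\widehat q-q)$.

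The right-hand side has absolute value at most $(1-\widehat q)D+\widehat qD=D$. ∎

### A.2 Proof of Proposition 2

*Case of the AUC.* Conditioning on $S'$, or on $S$, gives
$$\mathrm{AUC}_{h,g}=\int\frac{h(t)+h(t-)}2\,dg(t)=1-\int\frac{g(t)+g(t-)}2\,dh(t).$$
By the first formula, replacing $h$ by $\widehat h$ changes the AUC by at most $\|\widehat h-h\|$. By the second, then replacing $g$ by $\widehat g$ changes it by at most $\|\widehat g-g\|$.

*Case of the ROC curve.* Put $u=1-\alpha$, $t=h^{-1}(u)$ and $\widehat t=\widehat h^{-1}(u)$. These points may be infinite, but the hypothesis on $g$ extends to $\pm\infty$ by taking limits. The definition of the pseudo-inverse and the continuity of $h$ give $h(t)=u$ and
$$h(\widehat t\,)-\|\widehat h-h\|\le\widehat h(\widehat t-)\le u\le\widehat h(\widehat t\,)\le h(\widehat t\,)+\|\widehat h-h\|.$$
Hence $|h(\widehat t\,)-h(t)|\le\|\widehat h-h\|$. Splitting the error as in Hsieh and Turnbull (1996) and VBC, we obtain
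$$|\widehat g(\widehat t\,)-g(t)|\le|g(\widehat t\,)-g(t)|+|\widehat g(\widehat t\,)-g(\widehat t\,)|\le\kappa\|\widehat h-h\|+\|\widehat g-g\|.\qquad∎$$

## B Proofs of the Generalization Bounds

### B.1 Preliminaries

**VC inequality.** *There is a universal constant $C$ with the following property. For any law $P$, any class $\mathcal A$ of measurable sets of VC dimension at most $V$ (with $V\ge1$), any $n\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le C\sqrt{\frac Vn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The first term bounds the expectation of the supremum (Vershynin, 2018, Theorem 8.3.23). The second comes from the inequality of McDiarmid (1989), as changing one observation moves the supremum by at most $1/n$.

The quantity $D$ is a maximum over twelve classes, one for each stratum and each direction of the inequality. Each has VC dimension at most $V$, because neither taking complements nor intersecting with a fixed set increases the dimension. A union bound gives
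$$\mathbb P\{D\le r_n\}\ge1-\delta.\tag{6}$$

Also, if $\widehat s$ maximizes $\widehat L$ over $\mathcal S$, then for any $s^*\in\mathcal S$,
$$L(s^*)-L(\widehat s)\le(L-\widehat L)(s^*)+(\widehat L-L)(\widehat s)\le2\sup_{\mathcal S}|\widehat L-L|.\tag{7}$$

### B.2 Proof of Theorem A

By (1) and (2), the error on $\mathrm{AUC}_{H_s,G_s}$ is at most $D/\epsilon$, and the error on each AUC in $\Phi(s)$ is at most $2D/\epsilon$. So $|\widehat L_\lambda-L_\lambda|\le(1+2\lambda W)D/\epsilon$ on $\mathcal S$. Apply (6) and (7). ∎

### B.3 Proof of Theorem B

Fix $s\in\mathcal S$.

*The AUC term.* By (1) and (2),
$$\big|\widehat{\mathrm{AUC}}_{H_s,G_s}-\mathrm{AUC}_{H_s,G_s}\big|\le\frac D{2\epsilon}+\frac D{2\epsilon}=\frac D\epsilon.$$

*The ROC terms.* Let $h=F_s^{(0)}$ and $g=F_s^{(1)}$, with $F\in\{H,G\}$. By Assumption 2, both are continuous on $\mathbb R$ and constant on each side of $(0,T)$. For $0\le t'\le t\le T$,
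$$g(t)-g(t')\le B(t-t')\le\frac Bb\big(h(t)-h(t')\big).$$
Thus (3) applies with $\kappa=B/b$. Together with (1), it gives for every $\alpha\in[0,1]$
$$\big|\widehat\Delta_{F,\alpha}(s)-\Delta_{F,\alpha}(s)\big|\le\Big(1+\frac Bb\Big)\frac D\epsilon.$$

*Conclusion.* Adding these bounds with their weights, and using $\big||x|-|y|\big|\le|x-y|$, we find that for every sample and every $\Lambda$,
$$\sup_{\mathcal S}|\widehat L_\Lambda-L_\Lambda|\le(1+C_{\Lambda,\mathcal K})\frac D\epsilon.$$
Now (6) and (7) give (4). Multiplied by $\epsilon^2$, the right-hand side of (4) equals
$$C\big(2\epsilon+2\epsilon C_{\Lambda,\mathcal K}\big)\sqrt{\frac Vn}+2\epsilon\big(1+C_{\Lambda,\mathcal K}\big)\sqrt{\frac{\log(12/\delta)}{2n}}.$$
Since $2\epsilon\le1/2$, each term is at most the corresponding term of (5). ∎

## C The Family of AUC-based Constraints

This section is not needed for the bounds above. Write $(K_1,\dots,K_4)=(H_s^{(0)},H_s^{(1)},G_s^{(0)},G_s^{(1)})$ and $M_{ij}=\mathrm{AUC}_{K_i,K_j}-\frac12$. The five elementary fairness measures of VBC form the vector
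$$\mathbf C(s)=(M_{12},\,-M_{34},\,M_{13}-M_{14},\,M_{14}-M_{23},\,M_{23}-M_{24})^\top.$$
For probability vectors $u,v,u',v'\in\mathbb R^4$, consider the constraint
$$\mathrm{AUC}_{u^\top K,\,v^\top K}=\mathrm{AUC}_{u'^\top K,\,v'^\top K}.\tag{8}$$

**Theorem C (VBC, Theorem 1).** *These three conditions are equivalent.*

1. *Constraint (8) holds for all measurable $s$ whenever the law of $X$ given $(Y,Z)$ does not depend on $Z$ and $P\{Y=+1\mid X\}$ is not almost surely constant.*
2. *There is $\Gamma\in\mathbb R^5$ such that, for all distributions and scores, (8) is equivalent to $\Gamma^\top\mathbf C(s)=0$.*
3. *The number $c=\sum_{i=1}^2(u_i-v_i-u_i'+v_i')$ is zero.*

*Proof.* The matrix $M$ is antisymmetric, and $(\mathbf C,M_{13})$ is a system of linear coordinates on antisymmetric $4\times4$ matrices. The AUC is affine in each argument, so the two sides of (8) differ by
$$u^\top Mv-u'^\top Mv'=\Gamma^\top\mathbf C+c'M_{13},$$
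where $\Gamma$ and $c'$ depend only on $u,v,u',v'$. For the matrix with $\mathbf C=0$ and $M_{13}=1$,
$$u^\top Mv=(u_1+u_2)(v_3+v_4)-(u_3+u_4)(v_1+v_2)=(u_1+u_2)-(v_1+v_2).$$
Hence $c'=c$, and 3 implies 2.

In the situation of condition 1, $\mathbf C(s)=0$ for all $s$, so 2 implies 1.

In that situation, the laws $G$ and $H$ of $X$ given $Y=+1$ and $Y=-1$ differ on some set $A$. Taking for $s$ the indicator of $A$ gives $M_{13}=(G(A)-H(A))/2\ne0$. Then (8) forces $c=0$, so 1 implies 3. ∎
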